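\documentclass[10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bar\alpha}
\newcommand{\nz}{\|\zeta\|}
\newcommand{\ord}{\operatorname{ord}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\title{\LARGE \bf
Sensitivity analysis of arbitrary order at isolated, possibly tangential, state jumps
with application to trajectory tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies when the perturbed trajectories of a hybrid system with a
state-triggered jump can be expanded about the extended ante- and post-event nominal
trajectories. The event is isolated and the guard is a smooth hypersurface, but
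transversality is not assumed and the nominal input is only bounded and measurable.
The expansions are uniform in the variation of the initial condition and of the input,
the latter measured in $L^q$, $1<q\le\infty$ (with input-affine dynamics if $q<\infty$).
For every order, we give a sufficient condition for a polynomial expansion to exist.
The condition is also necessary when the nominal trajectory crosses the guard and
satisfies a non-oscillation assumption. At first order it asks that a single limit exist,
and this limit extends the classical jump gain. For smooth data and contact of any finite
order, we obtain a formula for the exact order of approximation; at a graze, it concerns
the variations that trigger the event. In particular, at a smooth transversal event, a
second-order expansion exists if and only if the saltation matrix maps the ante-event
input matrix to the post-event one. As an application, linear feedback design is justified
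for periodic references with finitely many separated crossings per period at which the
generalized gain exists.
\end{abstract}

\section{Introduction}

Local methods in control and optimization replace the trajectories near a nominal one by
the first terms of their expansion with respect to the initial condition and the input.
For a smooth differential equation, such an expansion is available to every order.
For a hybrid system whose state jumps upon reaching a guard, the time of the jump depends
on the perturbation, and even the linear term may fail to exist.

Saccon, van de Wouw, and Nijmeijer \cite[Proposition II.1]{SWN} dealt with the moving
jump time by extending the ante- and post-event parts of the nominal trajectory beyond
the event. For one transversal event and a fixed direction of variation, they showed that
the perturbed trajectory equals the appropriate extension plus a linear term, up to
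$o(\eps)$. The linear term jumps according to a gain, or saltation matrix, that is much
older; see \cite{Ro,HP} and the survey \cite{KPZJ}. Rijnen et al.\ \cite{RBWSN} carried
this analysis to trajectories with many jumps and derived a stability theorem from it.
Second-order corrections with respect to the state were computed by Chawla, Rounak, and
Pakrashi \cite{CRP}. All these works consider transversal events. In other directions,
Khan and Barton \cite{KB} relaxed the smoothness of the data, and Burden et al.\ \cite{BSKR}
treated simultaneous transversal switchings.

Tangential events have mostly been studied in bifurcation theory, through the discontinuity
mappings that originate in the work of Nordmark \cite{No}. At a quadratic tangency these
mappings typically have a singularity with exponent $1/2$ or $3/2$ \cite{BBC,BBCK}.
Lima and Perdig\~ao \cite{LP} computed them for impacting systems at a tangency of order
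four, and Chillingworth \cite{Ch} applied singularity theory to the geometry of grazing.
Akhmet and K{\i}v{\i}lc{\i}m \cite{AK} linearized about grazing solutions under the
hypothesis that a mapping of this type is differentiable. These results concern
finite-dimensional perturbations of smooth vector fields.

Our aim is to determine when the expansion of \cite{SWN} exists and to which order it can
be continued. We consider an isolated event, a bounded measurable nominal input, and input
variations in $L^q$, $1<q\le\infty$, with input-affine dynamics if $q<\infty$. The
remainders are required to be uniform in the direction of the variation. There are two
main results.

Theorem~\ref{th:criterion} gives, for each order, two matching conditions along the
extended nominal trajectories. They are sufficient without any transversality. They are
necessary when the guard is crossed and a non-oscillation assumption holds, an assumption
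that allows all tangencies of finite order and also some infinitely flat ones. At first
order the conditions reduce to the existence of the limit \eqref{eq:w}. The classical gain
is the value that l'H\^opital's rule gives for a transversal event.

Theorem~\ref{th:exponent} treats smooth data and contact of any finite order. It computes
a number $\beta$ such that an approximation of order $r$ exists if and only if $r<\beta$.
The exponent is exact for each individual system, and no genericity is assumed. One
consequence concerns the second-order approximation that \cite{SWN} names as a next step.
Even at a transversal event, it exists for measurable input variations only under an
algebraic condition, which the actuated bouncing ball violates. For bounded variations we
identify the non-polynomial term that has to be added. To our knowledge, neither the
criterion nor the formula for $\beta$ has appeared before. Simultaneous events and
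accumulations of events are not considered.

Section~\ref{sec:sens} contains the sensitivity results and their proofs.
Section~\ref{sec:track} passes to several events and to the tracking of a periodic
reference. Section~\ref{sec:concl} concludes.

\section{Sensitivity analysis without transversality}
\label{sec:sens}

We use the model of \cite{SWN}. On $[t_0,t_1]$, the state $x\in\R^n$ obeys
$\dot x=f^a(x,u,t)$, with $u\in\R^m$, until the first time at which $g(x,t)=0$. It is then
reset to $x+\Delta(x,t)$ and afterwards obeys $\dot x=f^p(x,u,t)$. The maps $g$ and $\Delta$
are smooth, that is, $C^\infty$. The fields $f^\star$, $\star\in\{a,p\}$, are smooth in
$(x,u)$. They and all their $(x,u)$-derivatives are measurable in $t$ and bounded on bounded
sets. We fix $q\in(1,\infty]$ and let $1/q+1/q'=1$. If $q<\infty$, both fields are assumed
to be affine in $u$.

Consider a nominal trajectory $\alpha$ with input $\mu\in L^\infty$, and place the origin
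of time at its event, so that $t_0<0<t_1$. For a small $h>0$, integration of $f^a$ and $f^p$
with input $\mu$ continues the two parts of $\alpha$ to the \emph{extended trajectories}
$\ba^a$ on $[t_0,h]$ and $\ba^p$ on $[-h,t_1]$. Define
\begin{align}
 \gamma(t)&=g(\ba^a(t),t),\qquad \ell=D_1g(\ba^a(0),0),\\
 \rho(t)&=\ba^p(t)-\ba^a(t)-\Delta(\ba^a(t),t).
\end{align}
The functions $\gamma$ and $\rho$ are Lipschitz and vanish at $0$. The next assumption is
in force throughout the section.

\begin{assumption}\label{a:iso}
We have $\ell\ne0$, and $0$ is the only zero of $\gamma$ in $[t_0,h]$.
\end{assumption}

Choose the sign of $g$ so that $\gamma<0$ on $[t_0,0)$. The event is a \emph{crossing} if
$\gamma>0$ on $(0,h]$, and a \emph{graze} otherwise. A crossing need not be transversal.

A \emph{variation} is a pair $\zeta=(z_0,v)\in\R^n\times L^q$, with norm
$\nz=|z_0|+\|v\|_q$. Let $\bar x^a_\zeta$ be the ante-event solution on $[t_0,h]$ with
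initial state $\alpha(t_0)+z_0$ and input $\mu+v$. We say that a small $\zeta$
\emph{triggers} the event if $g(\bar x^a_\zeta(t),t)$ has a zero in $[t_0,h]$. We then
denote the first zero by $\tau_\zeta$, the hybrid trajectory by $x_\zeta$, and its
post-event part, extended to $[-h,t_1]$, by $\bar x^p_\zeta$. At a crossing, every small
variation triggers the event. At a graze, the remaining ones simply follow $f^a$ on
$[t_0,h]$, and we leave them aside. Since $\bar x^a_\zeta-\ba^a=O(\nz)$,
\begin{equation}\label{eq:tau}
 |\gamma(\tau_\zeta)|\le C\nz,\qquad \tau_\zeta\to0\ \text{ as }\zeta\to0,
\end{equation}
and the same holds for any other zero. Here and below, $C$ denotes a constant that may
change from line to line.

Let $r>0$ be real. An \emph{approximation of order $r$} consists of continuous polynomial
maps $P^a$ and $P^p$ on $\R^n\times L^q$, of degree at most $r$ and vanishing at $0$, with
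values in the continuous curves on $[t_0,h]$ and $[-h,t_1]$, such that
\begin{equation}\label{eq:approx}
 x_\zeta(t)=\ba^\star(t)+P^\star(\zeta)(t)+o(\nz^r).
\end{equation}
Here $\star=a$ for $t<\tau_\zeta$ and $\star=p$ for $t\ge\tau_\zeta$, and the remainder is
uniform in $t$ as $\zeta\to0$ through triggering variations. The conclusion of
\cite[Proposition II.1]{SWN} is \eqref{eq:approx} with $r=1$, restricted to a line
$\eps\mapsto\eps\zeta$.

We call the side $t<0$ \emph{active}; at a crossing, the side $t>0$ is active as well.
The following non-oscillation assumption is used only to prove necessity.

\begin{assumption}\label{a:osc}
On each active side, $\dot\gamma(t)/|\gamma(t)|\to+\infty$ as $t\to0$ outside a null set.
\end{assumption}

It holds if $\dot\gamma$ is bounded below by a positive constant near $0$, and if $\gamma$
is smooth with a zero of finite order. It also holds for flat functions such as
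$\gamma(t)=\operatorname{sign}(t)e^{-1/t^2}$.

To state the criterion, we remove the nominal flows, as is done in the construction of
discontinuity mappings \cite{BBCK}. For $|t|\le h$ and small $\xi$, let
$\varphi^\star_t(\xi)$ be the solution of $\dot x=f^\star(x,\mu(t),t)$ with
$x(0)=\ba^\star(0)+\xi$. It is a local diffeomorphism in $\xi$, and it is Lipschitz in $t$
together with its $\xi$-derivatives. Write
\[
 \bar x^a_\zeta(t)=\varphi^a_t(\xi(t)),\qquad \bar x^p_\zeta(t)=\varphi^p_t(\eta(t)).
\]
Variation of constants gives $\dot\xi=F^a(\xi,v,t)$ and $\dot\eta=F^p(\eta,v,t)$, where,
with $x=\varphi^\star_t(\xi)$,
\begin{multline*}
 F^\star(\xi,v,t)=[D\varphi^\star_t(\xi)]^{-1}\\
 \cdot\big(f^\star(x,\mu(t)+v,t)-f^\star(x,\mu(t),t)\big).
\end{multline*}
These fields vanish at $v=0$ and are linear in $v$ if $q<\infty$. Hence, for the arguments
that occur with small variations,
\begin{equation}\label{eq:F}
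 |F^\star(\xi,v,t)|+|D_1F^\star(\xi,v,t)|\le C|v|.
\end{equation}
The event condition becomes $G(\xi,t)=0$ and the reset becomes $\eta=Y(\xi,t)$, with
\begin{align*}
 G(\xi,t)&=g(\varphi^a_t(\xi),t),\\
 Y(\xi,t)&=(\varphi^p_t)^{-1}\big(\varphi^a_t(\xi)+\Delta(\varphi^a_t(\xi),t)\big).
\end{align*}
Note that $G(0,t)=\gamma(t)$, $D_1G(0,0)=\ell$, and $Y(0,0)=0$. Fix $\nu\in\R^n$ with
$\ell\nu=1$. By the implicit function theorem, the guard at time $t$ is parametrized near
the origin by
\[
 \chi(\theta,t)=\theta+\psi(\theta,t)\nu,\qquad\theta\in\ker\ell,
\]
where $\psi(0,0)=0$ and $\psi$ is smooth in $\theta$, with all $\theta$-derivatives
continuous in $(\theta,t)$.

For a polynomial map $Q:\R^n\to\R^n$ with $Q(0)=0$, define the \emph{reset defect} and the
\emph{input defect}
\begin{align}
 M(\theta,t)&=Y(\chi(\theta,t),t)-Q(\chi(\theta,t)),\label{eq:M}\\
 E(\xi,v,t)&=F^p(Q(\xi),v,t)-DQ(\xi)F^a(\xi,v,t).\label{eq:E}
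\end{align}
Let $M_\kappa(t)$ and $E_\kappa(t)$ be their Taylor coefficients at $\theta=0$ and at
$(\xi,v)=0$, with $\kappa$ a multi-index in the respective variables. Let $I_t$ be the
interval between $0$ and $t$. The \emph{matching conditions of order $r$} are that, for all
$|\kappa|\le r$,
\begin{align}
 M_\kappa(t)&=o\big(|\gamma(t)|^{r-|\kappa|}\big),\label{eq:C1}\\
 \|E_\kappa\|_{L^{q'}(I_t)}&=o\big(|\gamma(t)|^{r-|\kappa|}\big).\label{eq:C2}
\end{align}
They involve finitely many functions of time, determined by $Q$ and by derivatives of the
data and of the nominal flows.

\begin{theorem}\label{th:criterion}
Adopt Assumption~\ref{a:iso} and let $r>0$.

(a) If \eqref{eq:C1} and \eqref{eq:C2} hold as $t\to0$ for some $Q$ of degree at most $r$,
then an approximation of order $r$ exists, and
\begin{equation}\label{eq:etaQ}
 \eta(0)=Q(\xi(0))+o(\nz^r).
\end{equation}
This remains true with $O$ in place of $o$ in \eqref{eq:C1}, \eqref{eq:C2},
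\eqref{eq:approx}, and \eqref{eq:etaQ}.

(b) Adopt also Assumption~\ref{a:osc}. If an approximation of order $r$ exists, then there
is one $Q$ of degree at most $r$ for which \eqref{eq:C1} and \eqref{eq:C2} hold on every
active side. At a crossing, the matching conditions are therefore necessary and sufficient.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to the event.}
Solutions of either differential equation depend smoothly, in the uniform norm, on their
value at a given time and on $v\in L^q$. This is the implicit function theorem applied to
the integral equation, which is smooth in $v\in L^q$ for $q<\infty$ because the fields are
then affine. In particular, with $\xi_0=\xi(0)$, the map $(z_0,v)\mapsto(\xi_0,v)$ is a
smooth local diffeomorphism fixing $0$. From now on we specify a variation by $(\xi_0,v)$,
whose norm is comparable to $\nz$, and we write $Z(\xi_0,v)=\eta(0)$.

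The curve $\bar x^a_\zeta$ is a smooth function of $\zeta$, the curve $\bar x^p_\zeta$ is a
smooth function of $(Z,v)$, and $Z$ is a smooth function of $(x_\zeta(t_1),v)$. By Taylor's
formula, composition with smooth maps preserves the property of being a polynomial of
degree at most $r$ up to $o(\nz^r)$. Thus an approximation of order $r$ exists if and only if
\begin{equation}\label{eq:ZP}
 Z(\xi_0,v)=P(\xi_0,v)+o(\nz^r)
\end{equation}
for a continuous polynomial $P$ of degree at most $r$ with $P(0)=0$. The same holds with
$O$ in place of $o$.

\emph{Step 2: an error formula.}
Let $\sigma=\tau_\zeta$ and write $\xi(\sigma)=\chi(\theta,\sigma)$, where $|\theta|\le C\nz$.
Put $M_*=M(\theta,\sigma)$ and $E[s]=E(\xi(s),v(s),s)$. The function $e=\eta-Q(\xi)$
satisfies $e(\sigma)=M_*$ and
\[
 \dot e=F^p(\eta,v,s)-F^p(Q(\xi),v,s)+E[s].
\]
By \eqref{eq:F}, $|\dot e-E[s]|\le C|v||e|$. Gronwall's inequality bounds $|e|$ on $I_\sigma$
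by $C(|M_*|+\int_{I_\sigma}|E[s]|\,ds)$. Integrating $\dot e$ over $I_\sigma$, we obtain
\begin{multline}\label{eq:key}
 \Big|Z-Q(\xi_0)-M_*+\int_0^\sigma E[s]\,ds\Big|\\
 \le C\nz\Big(|M_*|+\int_{I_\sigma}|E[s]|\,ds\Big).
\end{multline}

\emph{Step 3: sufficiency.}
Let $r_+=\lfloor r\rfloor+1>r$. Taylor's formula and H\"older's inequality give
\begin{equation}\label{eq:Mbound}
 |M_*|\le C\sum_{|\kappa|\le r}|M_\kappa(\sigma)|\,\nz^{|\kappa|}+C\nz^{r_+},
\end{equation}
\begin{multline}\label{eq:Ebound}
 \int_{I_\sigma}|E[s]|\,ds\le C\sum_{|\kappa|\le r}\|E_\kappa\|_{L^{q'}(I_\sigma)}\nz^{|\kappa|}\\
 +C\nz^{r_+}.
\end{multline}
For $q=\infty$ we used $|\xi|+|v|\le C\nz$. For $q<\infty$, $E$ is linear in $v$, so a
monomial that occurs in $E$ is at most $C\nz^{|\kappa|-1}|v|$, and the Taylor remainder is
at most $C\nz^{r_+-1}|v|$.

By \eqref{eq:tau}, \eqref{eq:C1}, and \eqref{eq:C2}, both right-hand sides are $o(\nz^r)$.
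The case $\sigma=0$ is included, because the $M_\kappa$ are continuous. Now \eqref{eq:key}
gives \eqref{eq:etaQ}, and Step~1 gives (a). The proof of the $O$ version is identical.

\emph{Step 4: attainable event times.}
Adopt Assumption~\ref{a:osc}, and let $\varsigma=\pm1$ be the sign of $t$ on an active side.
On that side $\gamma=\varsigma|\gamma|$, and $\gamma$ is increasing near $0$. Let
$\eps\mapsto\xi^\eps$ be a smooth curve with $\xi^0=0$ and
$\ell\xi^\eps=-\varsigma\eps+O(\eps^2)$. We claim that every $t$ close to $0$ on this side is
the event time of $(\xi^\eps,0)$ for some
\begin{equation}\label{eq:epst}
 \eps=|\gamma(t)|(1+o(1)).
\end{equation}

For $v=0$, the function $\xi(\cdot)$ is constant. We can write
$G(\xi^\eps,s)=\gamma(s)+\eps L(\eps,s)$, where $L$ is continuous, is Lipschitz in $s$
uniformly in $\eps$, and has $L(0,0)=-\varsigma$. The intermediate value theorem gives
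$\eps\in(0,2|\gamma(t)|)$ with $G(\xi^\eps,t)=0$, and this $\eps$ satisfies \eqref{eq:epst}.

Suppose that the guard is reached at an earlier time $t'$. By \eqref{eq:tau}, $t'$ is close
to $0$, so $\gamma(t')=\varsigma\eps(1+o(1))$. Then $t'$ is on the same side as $t$: if
$\varsigma=-1$ because $t'<t$, and if $\varsigma=1$ because $\gamma(t')>0$. By monotonicity,
$|\gamma|\ge\eps/2$ on $[t',t]$. For $t$ close enough to $0$, Assumption~\ref{a:osc} then gives
\[
 \frac{d}{ds}G(\xi^\eps,s)\ge\dot\gamma(s)-C\eps>0\quad\text{a.e. on }[t',t].
\]
This is impossible, since $G(\xi^\eps,\cdot)$ vanishes at both endpoints. The claim follows.

\emph{Step 5: necessity of \eqref{eq:C1}.}
Assume \eqref{eq:ZP} and set $Q=P(\cdot,0)$. Call a finite subset of a vector space
\emph{determining} if no nonzero polynomial of degree at most $r$ vanishes on all of it.
Every nonempty open subset of a finite-dimensional space contains such a set. The
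coefficients of a polynomial are bounded by a constant times its largest absolute value on
a determining set, and the constant is uniform under small displacements of the points.

Choose a determining set $\{\theta_i\}$ in $\ker\ell$. Let $t$ be on the active side
$\varsigma$, and put $\delta=|\gamma(t)|$. By Step~4 there are $\eps_i=\delta(1+o(1))$ such
that $(\xi_i,0)$, with $\xi_i=\eps_i(\theta_i-\varsigma\nu)$, has event time $t$. Then
$\xi_i=\chi(\eps_i\theta_i,t)$, so
\[
 M(\eps_i\theta_i,t)=Z(\xi_i,0)-Q(\xi_i)=o(\delta^r).
\]
Hence the polynomial $\sum_{|\kappa|\le r}\delta^{|\kappa|}M_\kappa(t)\theta^\kappa$ is
$o(\delta^r)$ at the points $\eps_i\theta_i/\delta$, which tend to the $\theta_i$. Its
coefficients are therefore $o(\delta^r)$. This is \eqref{eq:C1}.

\emph{Step 6: necessity of \eqref{eq:C2}.}
We first show that
\begin{equation}\label{eq:local}
 P(\xi_0,v)=Q(\xi_0)\quad\text{if $v$ vanishes near $t=0$.}
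\end{equation}
Let $\ell\xi_0>0$ and let $\eps>0$ be small. Both $(\eps\xi_0,\eps v)$ and $(\eps\xi_0,0)$
trigger the event, because $G(\eps\xi_0,0)>0$. By \eqref{eq:tau}, they reach the guard only
inside an interval about $0$ on which $v=0$. They thus have the same event time and the
same value of $Z$. It follows that $P(\eps\xi_0,\eps v)-Q(\eps\xi_0)=o(\eps^r)$. Being a
polynomial in $\eps$ of degree at most $r$, this difference is zero. So \eqref{eq:local}
holds for $\xi_0$ in a half-space, and hence for all $\xi_0$.

With $t$, $\varsigma$, and $\delta$ as in Step~5, define
\begin{align*}
 \Lambda&=\sum_{|\kappa|\le r}\delta^{|\kappa|}\|E_\kappa\|_{L^{q'}(I_t)},\\
 \pi_s(d,c)&=\sum_{|\kappa|\le r}\delta^{|\kappa|}E_\kappa(s)\,(d,c)^\kappa .
\end{align*}
We must prove that $\Lambda=o(\delta^r)$. Fix a determining set $\{(d_i,c_i)\}$ in
$\R^n\times\R^m$ with $-\varsigma\ell d_i>2$ for all $i$. For each $s$,
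\[
 \sum_{|\kappa|\le r}\delta^{|\kappa|}|E_\kappa(s)|\le C\sum_i|\pi_s(d_i,c_i)|.
\]
Consequently, for some $i$ and some component $b(s)$ of $\pi_s(d_i,c_i)$, both depending on
$t$, we have $\|b\|_{L^{q'}(I_t)}\ge\Lambda/C$.

There is a scalar function $\omega$, supported in $I_t$ and vanishing near $0$, such that
\[
 \|\omega\|_q\le1,\qquad\Big|\int b\,\omega\,ds\Big|\ge\tfrac13\|b\|_{L^{q'}(I_t)}.
\]
For $q<\infty$ this follows from duality and truncation. For $q=\infty$ we take the indicator
of $I_t\cap\{b>0\}$ or of $I_t\cap\{b<0\}$, with a small neighbourhood of $0$ removed.

Consider the variation $(\xi_0,v)=(\delta d_i,\delta\omega c_i)$, whose norm is $O(\delta)$.
Since $\|\omega\|_1\le|t|^{1/q'}\to0$, \eqref{eq:F} gives $\xi(s)=\delta(d_i+o(1))$ uniformly
on $[-h,h]$. This variation triggers the event. Indeed, if $\varsigma=1$ the event is a
crossing, and if $\varsigma=-1$ then $G(\xi_0,0)>0$, which also gives $\sigma<0$. From
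\[
 0=G(\xi(\sigma),\sigma)=\gamma(\sigma)+\delta(\ell d_i+o(1))
\]
we get $\varsigma\gamma(\sigma)>\delta$. Hence $\sigma$ is on the same side as $t$, and
monotonicity gives $I_t\subset I_\sigma$.

Either $E$ is linear in $v$, or $\omega$ is an indicator and $E$ vanishes at $v=0$. In both
cases,
\[
 E[s]=\omega(s)\,\pi_s(\xi(s)/\delta,c_i)+O(\delta^{r_+}|\omega(s)|).
\]
By H\"older's inequality, replacing $\xi(s)/\delta$ with $d_i$ changes the integral by at
most $o(1)\Lambda$. Therefore
\begin{align*}
 \Big|\int_0^\sigma E[s]\,ds\Big|&\ge(C^{-1}-o(1))\Lambda-C\delta^{r_+},\\
 \int_{I_\sigma}|E[s]|\,ds&\le C\Lambda+C\delta^{r_+}.
\end{align*}
On the other hand, $Z-Q(\xi_0)=o(\delta^r)$ by \eqref{eq:ZP} and \eqref{eq:local}, and
$M_*=o(\delta^r)$ by Step~5 and \eqref{eq:Mbound}. Inserting these four estimates in
\eqref{eq:key} yields $(C^{-1}-o(1))\Lambda\le o(\delta^r)$. This proves (b).
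\end{proof}

At first order the criterion can be read directly from the extended trajectories. Let
$A^\star(t)$ and $B^\star(t)$ be $D_1f^\star$ and $D_2f^\star$ at $(\ba^\star(t),\mu(t),t)$.

\begin{corollary}\label{cor:first}
Adopt Assumption~\ref{a:iso}.

(a) Suppose that the finite limit
\begin{equation}\label{eq:w}
 w=\lim_{t\to0}\frac{\ba^p(t)-\ba^a(t)-\Delta(\ba^a(t),t)}{g(\ba^a(t),t)}
\end{equation}
exists, and define the jump gain
\begin{equation}\label{eq:H}
 H=w\,\ell+D_1\Delta(\ba^a(0),0).
\end{equation}
Then \eqref{eq:approx} holds with $r=1$ and $P^\star(\zeta)=\bar z^\star$, where
\begin{gather*}
 \dot{\bar z}^\star=A^\star\bar z^\star+B^\star v,\\
 \bar z^a(t_0)=z_0,\qquad\bar z^p(0)=(I+H)\bar z^a(0).
\end{gather*}

(b) Let the event be a crossing that satisfies Assumption~\ref{a:osc}. If
$\eps\mapsto x_{\eps\zeta}(t_1)$ is differentiable at $0$ for a single $\zeta=(z_0,0)$ with
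$\ell\bar z^a(0)\ne0$, then the limit \eqref{eq:w} exists.
\end{corollary}

\begin{proof}
For $r=1$, \eqref{eq:C2} always holds, because $E_0=0$, the other $E_\kappa$ are bounded,
and $q'<\infty$. Let $J=D_1Y(0,0)=I+D_1\Delta(\ba^a(0),0)$ and $Q(\xi)=S\xi$. Since
$D_1\psi(0,0)=0$, the conditions \eqref{eq:C1} with $|\kappa|=1$ say that $S=J$ on $\ker\ell$.
That is, $S=J+w\ell$ for some vector $w$.

The definition of $\psi$ gives $\psi(0,t)=-\gamma(t)(1+o(1))$. The identity
$\varphi^p_t(0)-\varphi^p_t(Y(0,t))=\rho(t)$ gives
\begin{equation}\label{eq:Yrho}
 Y(0,t)=-(I+o(1))\rho(t).
\end{equation}
Moreover,
\begin{align*}
 M(0,t)&=Y(0,t)+\psi(0,t)(J-S)\nu+o(\gamma(t))\\
 &=Y(0,t)+\gamma(t)w+o(\gamma(t)).
\end{align*}
On either side, the remaining condition $M(0,t)=o(\gamma(t))$ is thus equivalent to
$\rho/\gamma\to w$. Theorem~\ref{th:criterion}(a) and the chain rule give (a).

For (b), scale $\zeta$ so that $d=\bar z^a(0)$ satisfies $\ell d=1$. The variation
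$\eps\zeta$ has $\xi_0=\eps d+O(\eps^2)$, and by hypothesis $Z=\eps b+o(\eps)$ for some vector
$b$. By Step~4, applied on both sides, every small $t\ne0$ is the event time for some
$\eps=-\gamma(t)(1+o(1))$. For this $\eps$ we have $Z=Y(\xi_0,t)=Y(0,t)+\eps Jd+o(\eps)$.
With \eqref{eq:Yrho}, this gives $\rho/\gamma\to b-Jd$.
\end{proof}

\noindent{\bf Remark.}
If $\ba^a$ and $\ba^p$ are differentiable at $0$ and $\dot\gamma(0)\ne0$, then
$w=\dot\rho(0)/\dot\gamma(0)$. In the notation of \cite{SWN} this is
$(f^+-f^--\dot\Delta^-)/\dot g^-$, so \eqref{eq:H} is the gain found there. For input-affine
fields, (a) also gives an $o(\eps)$ remainder along $\eps\zeta$ for each fixed, merely
integrable $v$. Indeed, Steps~1 and~2 and \eqref{eq:Mbound} are valid for $q=1$, and
$\int_{I_\sigma}|E[s]|\,ds\le C|\eps|\int_{I_\sigma}|v|\,ds=o(\eps)$.\hfill$\Box$

\noindent{\bf Remark.}
Assumption~\ref{a:osc} cannot be deleted from the converse statements. Take a scalar system
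without input, with $g=x$, $\Delta=0$, $f^a=\dot\gamma(t)$, and $f^p=\dot\gamma(t)+\dot\rho(t)$.
Let $\gamma$ be Lipschitz and nondecreasing, with the sign of $t$, and constant on each
interval $(4^{-i},2\cdot4^{-i})$. Let $\rho(t)$ be the distance from $t$ to the complement of
the union of these intervals. No event time lies inside one of them, so
$Z=\xi_0-\rho(\sigma)=\xi_0$. Yet $\rho/\gamma$ has no limit.\hfill$\Box$

We now turn to smooth data, for which all orders can be decided at once.

\begin{assumption}\label{a:smooth}
For $t$ near $0$, the fields $f^a,f^p$ are smooth in $(x,u,t)$ and $\mu$ is smooth. Moreover,
$\gamma(t)=\gamma_kt^k+O(t^{k+1})$ for an integer $k\ge1$ and some $\gamma_k\ne0$.
\end{assumption}

The event is transversal if $k=1$, a tangential crossing if $k\ge3$ is odd, and a graze if
$k$ is even. Identify $G$, $Y$, and $F^\star$ with their formal Taylor series at the origin.
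We use the Weierstrass division theorem \cite{Ru}: since $G(0,t)$ has order $k$, there are
unique formal series $U(\xi,t)$ and $Y_i(\xi)$ such that
\begin{equation}\label{eq:div}
 Y=U\,G+\sum_{i=0}^{k-1}Y_i(\xi)\,t^i,
\end{equation}
and they converge if $G$ and $Y$ do. Note that $Y_0(0)=0$.

Give weight $1$ to $t$ and weight $k$ to each coordinate of $\xi$, $\theta$, and $v$. Let
$\ord$ denote the least weight of a monomial that occurs in a series, with $\ord0=\infty$.
Define
\begin{align}
 \lambda_1&=\ord\sum_{i=1}^{k-1}Y_i(\xi)\,t^i,\notag\\
 \lambda_2&=\ord\big(F^p(Y_0(\xi),v,t)-DY_0(\xi)F^a(\xi,v,t)\big),\notag\\
 \beta&=\frac1k\min\Big\{\lambda_1,\ \lambda_2+1-\frac1q\Big\}.\label{eq:beta}
\end{align}

\begin{theorem}\label{th:exponent}
Adopt Assumptions~\ref{a:iso} and~\ref{a:smooth}. An approximation of order $r>0$ exists if
and only if $r<\beta$. In that case \eqref{eq:etaQ} holds with $Q$ the truncation of $Y_0$ at
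degree $\lfloor r\rfloor$. If $\beta<\infty$, then \eqref{eq:approx} and \eqref{eq:etaQ} hold
for $r=\beta$ with remainder $O(\nz^\beta)$.
\end{theorem}

\begin{proof}
We have $G=\gamma_kt^k+\ell\xi+R$, where each monomial of $R$ is divisible by $t^{k+1}$, by
some $t\xi_i$, or by some $\xi_i\xi_j$. Since $\psi(0,0)=0$, the identity $G(\chi,t)=0$ gives
$\ord(\psi+\gamma_kt^k)>\min\{\ord\psi,k\}$. This forces
\[
 \psi=-\gamma_kt^k+\text{terms of weight greater than }k.
\]

Consider a series $W=\sum_{i<k}W_i(\xi)t^i$, and write $\xi=\theta+y\nu$ with $y$ scalar. Up
to terms of higher weight, the substitution $y=\psi$ sends $\theta^\kappa y^jt^i$ to
$(-\gamma_k)^j\theta^\kappa t^{kj+i}$, which has the same weight. As $0\le i<k$, distinct
monomials have distinct images, and no cancellation occurs at the lowest weight. Hence
$\ord W(\chi,t)=\ord W$. By \eqref{eq:div}, the Taylor series of $M$ is $W(\chi,t)$ with
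$W=Y_0-Q+\sum_{i=1}^{k-1}Y_it^i$. Therefore
\begin{equation}\label{eq:ordM}
 \ord M=\min\{\ord(Y_0-Q),\lambda_1\}.
\end{equation}

If the smooth function $M_\kappa$ vanishes to order $j\le\infty$, then \eqref{eq:C1}, on one
side or on both, means $j+k|\kappa|>kr$. Monomials with $|\kappa|>r$ satisfy this inequality
automatically. So \eqref{eq:C1} is equivalent to $\ord M>kr$. By \eqref{eq:ordM}, for $Q$ of
degree at most $r$, this holds exactly when $\lambda_1>kr$ and $Q$ is the truncation of $Y_0$.

Take this $Q$. Then $Y_0-Q$ has only terms of degree at least $r_+$, and $F^a$ vanishes at
$v=0$. Replacing $Q$ with $Y_0$ in \eqref{eq:E} thus changes only terms of degree at least
$r_+$ in $(\xi,v)$. If $E_\kappa$ vanishes to finite order $j$, then
$\|E_\kappa\|_{L^{q'}(I_t)}$ is comparable to $|t|^{j+1/q'}$ on both sides. If $E_\kappa$ is
flat, this norm is smaller than every power of $|t|$. So \eqref{eq:C2}, on one side or on
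both, is equivalent to $\lambda_2+1/q'>kr$.

Assumption~\ref{a:smooth} implies Assumption~\ref{a:osc}, and the side $t<0$ is always active.
The equivalence now follows from the two parts of Theorem~\ref{th:criterion}, for odd and
even $k$ alike. For $r=\beta$ the two inequalities hold with $\ge$ in place of $>$. This gives
the $O$ versions of \eqref{eq:C1} and \eqref{eq:C2}, and the last assertion follows from
Theorem~\ref{th:criterion}(a).
\end{proof}

\noindent{\bf Remark.}
By the proof of Corollary~\ref{cor:first}, $\beta>1$ exactly when $\rho(t)=O(t^k)$, and then
$w=\rho^{(k)}(0)/\gamma^{(k)}(0)$. In that case $\lambda_1\ge k+1$, and $\lambda_2\ge k$ always
holds. The linear approximation therefore has error $O(\nz^{1+1/(kq')})$ whenever it exists.
For systems without input and $k=2$, the values $\lambda_1=1$ and $\lambda_1=3$ give the known
grazing exponents $1/2$ and $3/2$ of \cite{No,BBC}.\hfill$\Box$

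The next two corollaries describe second-order expansions and expansions of all orders.

\begin{corollary}\label{cor:second}
Adopt Assumptions~\ref{a:iso} and~\ref{a:smooth} with $k=1$, and let
\[
 \Gamma=B^p(0)-(I+H)B^a(0).
\]
An approximation of order two exists if and only if $\Gamma=0$. If $\Gamma\ne0$, then
$\beta=2-1/q$. For $q=\infty$ and any $\Gamma$,
\begin{equation}\label{eq:second}
 \eta(0)=Q(\xi_0)-\Gamma\int_0^{\sigma_1}v(s)\,ds+O(\nz^3),
\end{equation}
where $Q$ is the quadratic truncation of $Y_0$ and $\sigma_1=-\ell\xi_0/\dot\gamma(0)$.
\end{corollary}

\begin{proof}
For $k=1$ we have $\lambda_1=\infty$, and $DY_0(0)=I+H$ by Corollary~\ref{cor:first}. The part
of weight one of the series that defines $\lambda_2$ is $\Gamma v$. Hence $\beta=2-1/q\le2$ if
$\Gamma\ne0$, and $\beta\ge3-1/q>2$ otherwise.

Let $q=\infty$. By \eqref{eq:tau}, $\sigma=O(\nz)$, so \eqref{eq:F} gives
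$\xi(\sigma)=\xi_0+O(\nz^2)$. Then $G(\xi(\sigma),\sigma)=0$ gives $\sigma=\sigma_1+O(\nz^2)$.
By \eqref{eq:ordM}, $M_*=O(\nz^3)$. On $I_\sigma$ we have $E[s]=\Gamma v(s)+O(\nz^2)$.
Substitution in \eqref{eq:key} proves \eqref{eq:second}.
\end{proof}

\begin{corollary}\label{cor:all}
Adopt Assumption~\ref{a:iso}, and let $f^a$, $f^p$, $g$, $\Delta$, and $\mu$ be real analytic
for $t$ near $0$. Approximations of every order exist if and only if there is an analytic
map $\Psi(x,t)$ near $(\ba^a(0),0)$ that equals $x+\Delta(x,t)$ on the guard and satisfies
\[
 f^p(\Psi,u,t)=D_1\Psi\,f^a(x,u,t)+D_2\Psi
\]
for all $u$ near $\mu(0)$.
\end{corollary}

\begin{proof}
The zero of $\gamma$ is isolated, so Assumption~\ref{a:smooth} holds. Put
$V(\xi,t)=(\varphi^p_t)^{-1}(\Psi(\varphi^a_t(\xi),t))$. The requirements on $\Psi$ say that
$V=Y$ on $\{G=0\}$ and that $F^p(V,v,t)=D_1V\,F^a+D_2V$.

If they hold, setting $v=0$ shows that $V$ does not depend on $t$. Since $\ell\ne0$, $Y-V$ is
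a multiple of $G$. Uniqueness in \eqref{eq:div} gives $Y_0=V$ and $Y_i=0$ for $i\ge1$, so
$\lambda_1=\lambda_2=\infty$. Conversely, if $\beta=\infty$, the convergent series $V=Y_0$ meets
both requirements.
\end{proof}

Thus an analytic jump admits expansions of all orders only if its reset extends to a map
that carries ante-event solutions to post-event solutions for every nearby input. We close
the section with two examples.

\noindent{\bf Example (a tangential crossing).}
Let $n=m=1$, $g=x$, $\Delta=0$, $f^a=u$, and $f^p=bu+jt^{j-1}$. Take $\mu=kt^{k-1}$, where
$k\ge3$ is odd and the positive integer $j$ is not a multiple of $k$. Then $G=\xi+t^k$ and
$Y=(1-b)G+b\xi-t^j$. It follows that $Y_0=b\xi$, $\lambda_1=j$, $\lambda_2=\infty$, and
$\beta=j/k$. For $j>k$ the linear approximation exists, with $H=b-1$, although the classical
formula reads $0/0$. For $1<j<k$ that formula also reads $0/0$, and there is no linear
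approximation.\hfill$\Box$

\noindent{\bf Example (an actuated bouncing ball).}
Let $f^a=f^p=(x_2,u)$, $g=-x_1$, and $\Delta=(0,-(1+c_r)x_2)$, with restitution coefficient
$c_r\ge0$ and impact velocity $x_2^-<0$. Then $\gamma(t)=-x_2^-t+O(t^2)$,
Assumption~\ref{a:osc} holds, and
\[
 \rho(t)=(1+c_r)\Big(-x_2^-t,\ \int_0^t\mu\,ds\Big).
\]
A linear approximation exists exactly when $t^{-1}\int_0^t\mu\,ds$ has a limit at $0$. In
particular, it does not exist if $\mu$ has a step at the impact. Some regularity of $\mu$ at
the event is therefore implicit in \cite{SWN}, where the proof differentiates the nominal
trajectory at that time.

If $\mu$ is smooth, then $\Gamma=(0,1+c_r)\ne0$. The exact exponent is $3/2$ for variations in
$L^2$ and $2$ for variations in $L^\infty$. No approximation of order two exists in either
case.\hfill$\Box$

\section{Trajectory tracking through tangential crossings}
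\label{sec:track}

Consider now a nominal trajectory with events at $t_0<\tau_1<\dots<\tau_N<t_1$. It passes
through modes $0,\dots,N$, with fields $f^j$ and extended trajectories $\ba^j$. Mode $j-1$ ends
at the first zero of a guard $g_j$, where an impulse map $\Delta_j$ is applied. All data satisfy
the hypotheses stated at the beginning of Section~\ref{sec:sens}.

We call the events \emph{separated crossings} if, for each $j$, the function
$g_j(\ba^{j-1}(t),t)$ has no zero on $[\tau_{j-1},\tau_j)$, where $\tau_0=t_0$, and has an
isolated zero with a change of sign at $\tau_j$, at which $D_1g_j\ne0$. Section~\ref{sec:sens}
then applies on a short interval about each $\tau_j$. When the limit \eqref{eq:w} exists at
$\tau_j$, we denote the gain \eqref{eq:H} by $H_j$.

\begin{proposition}\label{prop:many}
Let $r\ge1$, and suppose that the events are separated crossings, each of which satisfies the
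matching conditions of order $r$. Then every small variation produces $N$ events, whose times
tend to the nominal ones as $\zeta\to0$. There are continuous polynomial maps $P^j$ of degree
at most $r$ such that, uniformly while $x_\zeta$ is in mode $j$,
\[
 x_\zeta(t)=\ba^j(t)+P^j(\zeta)(t)+o(\nz^r).
\]
The linear parts solve $\dot{\bar z}^j=A^j\bar z^j+B^jv$, with $\bar z^0(t_0)=z_0$ and
$\bar z^j(\tau_j)=(I+H_j)\bar z^{j-1}(\tau_j)$.
\end{proposition}

\begin{proof}
We prove the expansion for the extended perturbed trajectories by induction on $j$. It is
classical for $j=0$. Suppose that it holds in mode $j-1$, and fix $s_j\in(\tau_{j-1},\tau_j)$.
The extended perturbed trajectory is uniformly close to $\ba^{j-1}$, and mode $j-1$ starts
close to $\tau_{j-1}$. Hence $g_j$ is not reached before $s_j$.

The deviation at $s_j$ is a polynomial in $\zeta$ without constant term, up to $o(\nz^r)$. It
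is $O(\nz)$, because $r\ge1$. Apply Theorem~\ref{th:criterion}(a) with initial time $s_j$,
compose the two polynomials, and truncate. This gives the expansion in mode $j$. The
convergence of the event time is \eqref{eq:tau}. The matching conditions of order $r$ imply
those of order one for the linear part of $Q$, so Corollary~\ref{cor:first} and its proof
identify the linear part.
\end{proof}

We apply this result to the switching feedback introduced in \cite{SWN},
\begin{equation}\label{eq:fb}
 u=\mu(t)+K(t)\big(\ba^{j(t)}(t)-x\big),
\end{equation}
where $j(t)$ is the number of events that the plant has undergone up to time $t$.

\begin{proposition}\label{prop:track}
Let the system, the mode sequence, and the reference $(\alpha,\mu)$ be $T$-periodic, with
finitely many events per period and none at $t_0$. Suppose that the events are separated
crossings at which the limit \eqref{eq:w} exists. Let $K$ be bounded, measurable, and
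$T$-periodic. Suppose that the monodromy matrix $\Phi$ of
\begin{align*}
 \dot z&=(A^j-B^jK)z,&t&\in(\tau_j,\tau_{j+1}),\\
 z^+&=(I+H_j)z^-,&t&=\tau_j,\ j\ge1,
\end{align*}
has spectral radius less than one. Then there are $C,c>0$ such that, for every sufficiently
small initial error, the solution under \eqref{eq:fb} exists for all $t\ge t_0$ and
\[
 |x(t)-\ba^{j(t)}(t)|\le Ce^{-c(t-t_0)}|x(t_0)-\alpha(t_0)|.
\]
The difference between the $j$th actual and nominal event times tends to zero as $j\to\infty$.
\end{proposition}

\begin{proof}
The closed-loop fields $f^j(x,\mu+K(\ba^j-x),t)$ are smooth in $x$ and measurable in $t$, with
locally bounded derivatives. They have the same extended trajectories $\ba^j$ as the open-loop
fields. Since \eqref{eq:w} and \eqref{eq:H} involve the fields only through these trajectories,
the limits still exist and the gains $H_j$ are unchanged.

By Proposition~\ref{prop:many}, an initial error $z$ becomes $\Phi z+o(|z|)$ after one period,
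and the error stays $O(|z|)$ during that period. Choose a norm in which $\Phi$ has operator norm
less than some $\vartheta<1$. On a small ball, the period map then multiplies the norm of the
error by at most $\vartheta$. Iteration gives the exponential estimate. The assertion on the
event times follows from Proposition~\ref{prop:many} and periodicity.
\end{proof}

\noindent{\bf Remark.}
For transversal events, stability is deduced from the linearization in \cite{RBWSN}, where the
reference need not be periodic. Proposition~\ref{prop:track} admits tangential crossings and
measurable $\mu$ and $K$. The Riccati equation with jumps proposed in \cite{SWN} can be used
with the gains \eqref{eq:H}. The proposition applies whenever the resulting periodic $K$
stabilizes the linear system, even though this $K$ is in general discontinuous at the event
times.\hfill$\Box$

\section{Conclusions}
\label{sec:concl}

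At an isolated event, transversality can be replaced by two matching conditions, one for the
reset and one for the input. They yield uniform expansions of any prescribed order about the
extended trajectories, and they are necessary at crossings that satisfy the non-oscillation
assumption. At first order they give a jump gain that is unchanged by the tracking feedback.
For smooth data and contact of finite order, \eqref{eq:beta} is the exact order of
approximation.

Two cases of the single-event problem are not fully characterized here. Without
Assumption~\ref{a:osc}, the matching conditions are sufficient but need not be necessary. At a
graze that does not satisfy Assumption~\ref{a:smooth}, we proved sufficiency of the two-sided
conditions and necessity only of the left-sided ones.

\end{document}
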